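\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Least squares solutions and global convergence of the
Gauss-Newton method under H\"aussler's condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The semi-local theory of the Gauss-Newton method for inconsistent systems
combines H\"aussler's condition with a rank hypothesis, a majorant
condition and a bound on the first step. We study what H\"aussler's
condition on $\R^n$ implies by itself. The residuals of the linearized
problems determine a subsystem, and the connected components of its exact
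solutions correspond one to one with those of the least squares solutions
of the whole system. If the residuals span the target space, then the rank
is constant, least squares solutions exist, all of them are global
minimizers, and the Gauss-Newton method with backtracking converges from
every starting point. As an application of the technique, we find the
asymptotically optimal Kantorovich-type constant for the existence of a
least squares solution.
\end{abstract}

\section{Introduction}\label{sec:int}

Let $F:\Omega\to\R^m$ be continuously differentiable on an open set
$\Omega\subseteq\R^n$. We are interested in the possibly inconsistent
{\it system of nonlinear equations}
\begin{equation}\label{eq:sys}
F(x)=0.
\end{equation}
Its {\it least squares solutions} are the stationary points of
$G(x)=\|F(x)\|^2$. Equivalently, they are the fixed points of the
Gauss-Newton iteration
$$
x_{k+1}=x_k-F'(x_k)^\dagger F(x_k),\qquad k=0,1,\ldots,
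$$
where $\dagger$ stands for the Moore-Penrose inverse. In general such
points need not exist, and when they exist they need not minimize $G$.

The problem linearized at $x$ leaves the {\it residual}
$$
r(x):=\big(I-F'(x)F'(x)^\dagger\big)F(x).
$$
We say that $F$ satisfies {\it H\"aussler's condition} if, for some
$0\le\kappa<1$,
\begin{equation}\label{eq:H}
\|F'(y)^\dagger r(x)\|\le\kappa\|x-y\|,\qquad\forall\;x,y\in\Omega.
\end{equation}
This inequality goes back to Deuflhard and Heindl \cite{DH}, and H\"aussler
\cite{Ha} based a Kantorovich-type theorem on it. That theorem was improved
and extended in \cite{HSL,LHW,AH}. Gon\c calves and Oliveira \cite{GO} gave
a version under a majorant condition, which was refined in \cite{AG}. Each
of these semi-local results adds three hypotheses to \eqref{eq:H}: a
restriction on the rank of $F'$, a modulus of continuity for $F'$, and a
bound on the first step. The conclusion is convergence to a stationary
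point of $G$.

We ask what follows from \eqref{eq:H} alone. Does a system which satisfies
it on $\R^n$ have a least squares solution, and does such a solution
minimize $G$? For $\kappa=0$ the class contains all systems with surjective
derivative, so existence can fail. We show that this is the only kind of
obstruction. Let $W$ be the linear span of the residuals, and let $H$ be
the component of $F$ orthogonal to $W$. The map $H$ satisfies \eqref{eq:H}
with $\kappa=0$. We prove that \eqref{eq:sys} has a least squares solution
if and only if $H$ has a zero, and that the connected components of the two
solution sets are in bijection. When $H$ is absent, for instance when $m$
residuals are linearly independent, all three additional hypotheses can be
dropped. In that case every least squares solution is a global minimizer,
and the Gauss-Newton method with backtracking finds one from any starting
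point.

The earlier analyses estimate the steps by applying \eqref{eq:H} to
consecutive iterates. We also apply it to distant points. Along the
continuous Gauss-Newton flow, $F$ is a weighted average of its initial
value and of all past residuals, and \eqref{eq:H} controls each of these
residuals. The same observation improves the semi-local theory. In the
Lipschitz case, the criterion of \cite[Theorem 14]{GO} has the form
$\beta L\le\Delta(\kappa)$ with $\Delta(\kappa)\sim(1-\kappa)^2/2$ as
$\kappa\to1$. We show that the true threshold for existence is asymptotic
to $1-\kappa$.

Several related facts are known. For injective derivatives, the link between
$\kappa<1$, curvature and {\it local} minimality is classical
\cite{RW,Bock}; see also \cite{Deu}, where continuous Newton-type paths are
discussed. Chavent \cite{Ch} excludes spurious stationary points by bounding
the curvature and deflection of the attainable set and its distance to the
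data. Hadamard's theorem \cite{Had} and the theory of the
Polyak-\L ojasiewicz inequality \cite{Po,BCR} give global conclusions from
an assumed bound on the inverse derivative or an assumed gradient
inequality. Here such bounds are consequences of \eqref{eq:H}. Once they are
available, we use the standard finite length arguments of that theory. The
idea of transferring connectedness to the solution set through the end
points of a flow is also standard; see \cite{BCR} and its references.

Sect.~\ref{sec:not} fixes the notation and collects auxiliary facts. The
main theorem is stated and proved in Sect.~\ref{sec:main}. Applications and
examples are given in Sect.~\ref{sec:sp}.

\subsection{Notation and auxiliary results}\label{sec:not}

Norms are Euclidean, $A^*$ is the adjoint of $A$, and $B(a,\delta)$ and
$B[a,\delta]$ are the open and closed balls. We put
$$
d(x):=-F'(x)^\dagger F(x),\qquad p(x):=F(x)-r(x)=-F'(x)d(x).
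$$
Thus $p(x)$ and $r(x)$ are the components of $F(x)$ in $\im F'(x)$ and in
its orthogonal complement. In particular,
\begin{equation}\label{eq:basic}
F'^\dagger r=0,\qquad d=-F'^\dagger p,\qquad G=\|p\|^2+\|r\|^2,\qquad
2p=(F'^\dagger)^*\nabla G.
\end{equation}
The set of least squares solutions is the closed set
$$
S:=\{x:\nabla G(x)=0\}=\{x:p(x)=0\}.
$$

We will use the identity $A^*=A^*AA^\dagger$, the continuity of
$A\mapsto A^\dagger$ on matrices of fixed rank, and the Morse-Sard theorem
\cite{Mo}: the critical values of a real $C^n$ function on a $C^n$ manifold
of dimension at most $n$ form a null set. The following lemma is the
existence theorem and Kneser's theorem for differential inclusions; see
\cite[Chapter 2]{AC} and \cite[Chapter 2]{Fi}.

\begin{lemma}\label{lem:incl}
Let $X$ be a bounded set-valued map from $\R^N$ to $\R^N$, with closed
graph and nonempty convex values. For every initial point, the inclusion
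$\dot z\in X(z)$ has an absolutely continuous solution on $[0,\infty)$. For
each $t$, the set of values $z(t)$ of these solutions is compact and
connected, and it depends upper semicontinuously on the initial point.
\end{lemma}

\begin{lemma}\label{lem:sym}
Let $A:\R^n\to\R^m$ be linear and $T:\R^n\to\R^n$ symmetric. Suppose that
for each $h$ there is $v$ with $Th=A^*Av$ and $\|v\|\le\kappa\|h\|$. Then
$|\langle Th,h\rangle|\le\kappa\|Ah\|^2$ for all $h$.
\end{lemma}
\begin{proof}
Since $\im T\subseteq(\Ker A)^\perp$ and $T$ is symmetric, $T$ vanishes on
$\Ker A$. An extreme value $\lambda$ of $\langle Th,h\rangle/\|Ah\|^2$ on
$(\Ker A)^\perp\setminus\{0\}$ is attained at some $h$ with
$Th=\lambda A^*Ah$. Then $v-\lambda h\in\Ker A$, so
$|\lambda|\|h\|\le\|v\|\le\kappa\|h\|$.
\end{proof}

\section{Global analysis for the Gauss-Newton method}\label{sec:main}

In this section $\Omega=\R^n$. We first study the residual. We then build a
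flow which leads to least squares solutions, and finally we prove
minimality and convergence. Define
$$
W:=\operatorname{span}\{r(x):x\in\R^n\},\qquad H:=\Pi_{W^\perp}F,\qquad
Z:=\{x:H(x)=0\},
$$
where $\Pi_E$ is the orthogonal projection onto $E$. Since $F=r$ on $S$, we
have $S\subseteq Z$. Our main result is the following.

\begin{theorem}\label{th:main}
Let $F:\R^n\to\R^m$ be continuously differentiable and satisfy
\eqref{eq:H} on $\R^n$, with $0\le\kappa<1$.
\begin{itemize}
\item[{\bf i)}] For every connected component $C$ of $Z$, the set $S\cap C$
is nonempty and connected. In particular, \eqref{eq:sys} has a least
squares solution if and only if $H$ has a zero.
\item[{\bf ii)}] If $F'$ has constant rank, or if $F$ is of class
$C^{n+1}$, then $F$ is constant on $S\cap C$, and $S\cap C$ is the set of
minimizers of $G$ on $C$.
\end{itemize}
Suppose now that $F(\R^n)\subseteq W$, with no hypothesis on the rank and
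no further smoothness. Then:
\begin{itemize}
\item[{\bf iii)}] $F'$ has constant rank $q$. The set $S$ is a nonempty
connected $C^1$ manifold of dimension $n-q$ on which $F$ is constant, and
it is the set of global minimizers of $G$. With $G_*:=\min G$,
\begin{equation}\label{eq:gap}
\frac{\|p(x)\|^2}{1+\kappa}\le G(x)-G_*\le\frac{\|p(x)\|^2}{1-\kappa},
\qquad\forall\;x\in\R^n.
\end{equation}
\item[{\bf iv)}] Take $0<\sigma<1$ and any $x_0\in\R^n$. Let
$x_{k+1}=x_k+\theta_kd(x_k)$, where $\theta_k$ is the largest of the
numbers $1,1/2,1/4,\ldots$ for which
\begin{equation}\label{eq:armijo}
G(x_{k+1})\le G(x_k)-\sigma\theta_k\|p(x_k)\|^2.
\end{equation}
Then $\{x_k\}$ is well defined and converges R-linearly to a global
minimizer $x_*$ of $G$. If $\sigma<1-\kappa$, then $\theta_k=1$ for all
large $k$, and $\limsup_k\|x_k-x_*\|^{1/k}\le\kappa$.
\end{itemize}
\end{theorem}

\begin{remark}
The inclusion $F(\R^n)\subseteq W$ holds as soon as $r(a_1),\ldots,r(a_m)$
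are linearly independent for some points $a_1,\ldots,a_m$. Inequality
\eqref{eq:gap} then encloses the global minimum value using one evaluation
of $F$ and $F'$ at an arbitrary point.
\end{remark}

\begin{remark}\label{rem:H}
Projecting $F=r-F'd$ onto $W^\perp$ gives $H=-H'd$. Hence every
linearization of the subsystem $H(x)=0$ is solvable, $H$ satisfies
\eqref{eq:H} with $\kappa=0$, and its least squares solutions are zeros.
\end{remark}

For the rest of this section, $F$ is continuously differentiable and
satisfies \eqref{eq:H} on $\R^n$. We fix a basis $r(a_1),\ldots,r(a_l)$ of
$W$.

\subsection{The residual}

The Moore-Penrose inverse is discontinuous where the rank changes.
Condition \eqref{eq:H} prevents this discontinuity from passing to $r$.

\begin{proposition}\label{pr:cont}
The maps $r$ and $p$ are continuous. For each $x$, as $y\to x$,
\begin{equation}\label{eq:slope}
\big|\,\|r(y)\|^2-\|r(x)\|^2\big|\le
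\big(\kappa\|\nabla G(x)\|+o(1)\big)\|y-x\|.
\end{equation}
\end{proposition}
\begin{proof}
Put $P=F'(y)F'(y)^\dagger$. From $F(x)=r(x)-F'(x)d(x)$ and $(I-P)F'(y)=0$
we get
\begin{equation}\label{eq:rr}
r(y)-r(x)=(I-P)\big[F(y)-F(x)+(F'(y)-F'(x))d(x)\big]-Pr(x).
\end{equation}
By \eqref{eq:H}, $\|Pr(x)\|\le\kappa\|F'(y)\|\|y-x\|$. So the right side of
\eqref{eq:rr} tends to zero as $y\to x$, and continuity follows.

Since $r=F-p$ and $r\perp p$,
$$
\|r(y)\|^2-\|r(x)\|^2=\langle r(y)+r(x),F(y)-F(x)\rangle
-\langle r(x),p(y)\rangle+\langle r(y),p(x)\rangle.
$$
The first term is $o(\|y-x\|)$, because $r(y)+r(x)$ tends to $2r(x)$, which
is orthogonal to $\im F'(x)$. By \eqref{eq:basic} and \eqref{eq:H},
$$
|\langle r(x),p(y)\rangle|
=\tfrac12|\langle F'(y)^\dagger r(x),\nabla G(y)\rangle|
\le\tfrac{\kappa}{2}\|\nabla G(y)\|\|y-x\|.
$$
The same bound holds with $x$ and $y$ exchanged, which proves
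\eqref{eq:slope}.
\end{proof}

Let $x(t)$ solve $\dot x=-\nabla G(x)$. By \eqref{eq:basic} and
\eqref{eq:slope}, every Dini derivative $D$ satisfies
\begin{equation}\label{eq:dini}
-(1+\kappa)\|\nabla G(x(t))\|^2\le D\|p(x(t))\|^2
\le-(1-\kappa)\|\nabla G(x(t))\|^2.
\end{equation}
A continuous function whose Dini derivatives are everywhere nonpositive is
nonincreasing. Hence, if $y=x(s)$ and $z=x(t)$ with $s\le t$, then
\begin{equation}\label{eq:two}
(1-\kappa)\big(G(y)-G(z)\big)\le\|p(y)\|^2-\|p(z)\|^2
\le(1+\kappa)\big(G(y)-G(z)\big).
\end{equation}

\subsection{Existence of least squares solutions}

The field $d$ may be discontinuous and $Z$ is only known to be closed, so
we do not try to solve $\dot x=d(x)$ in $Z$. Instead, we introduce a
variable $w\in W$ which will track $F(x)$, and we replace $F'(x)^\dagger$
by a convex set of operators. Let $\mathcal K(x)$ be the set of linear maps
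$K:W\to\R^n$ such that
\begin{align}
\|Kr(z)\|&\le\kappa\|x-z\|,&&\forall\;z\in\R^n,\label{eq:Ka}\\
\big\langle F(x)-w,\;w-r(x)-F'(x)Kw\big\rangle&\le0,
&&\forall\;w\in W.\label{eq:Kb}
\end{align}

\begin{proposition}\label{pr:K}
The set $\mathcal K(x)$ is convex and contains the restriction of
$F'(x)^\dagger$ to $W$. The graph of $\mathcal K$ is closed, and there is
$\mu>0$ such that $\|K\|\le\mu(1+\|x\|)$ for all $x$ and all
$K\in\mathcal K(x)$.
\end{proposition}
\begin{proof}
For $K=F'(x)^\dagger$, inequality \eqref{eq:Ka} is \eqref{eq:H}, and the
left side of \eqref{eq:Kb} equals $-\|(I-F'(x)F'(x)^\dagger)(F(x)-w)\|^2$.
Both constraints are convex in $K$. They are closed in $(x,K)$ because $r$
is continuous. The bound follows from \eqref{eq:Ka} with
$z=a_1,\ldots,a_l$.
\end{proof}

A {\it trajectory} from $x_0\in Z$ is an absolutely continuous solution, in
$\R^n\times W$, of
\begin{equation}\label{eq:incl}
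\dot x\in-\mathcal K(x)w,\qquad\dot w=r(x)-w,\qquad
x(0)=x_0,\quad w(0)=F(x_0).
\end{equation}
As $F(x_0)\in W$, we can write $F(x_0)=\sum_ic_ir(a_i)$. Put
$$
b:=\sum_i|c_i|\|x_0-a_i\|,\qquad c:=\sum_i|c_i|,\qquad
M(x_0):=\frac{\kappa\,b\,e^{\kappa c}}{1-\kappa}.
$$
The function $M$ is continuous on $Z$.

\begin{lemma}\label{lem:traj}
On its interval of definition, every trajectory from $x_0\in Z$ satisfies
$w(t)=F(x(t))$, and hence $x(t)\in Z$. Moreover, almost everywhere,
\begin{equation}\label{eq:speed}
\frac{d}{dt}G(x(t))=-2\|p(x(t))\|^2,\qquad
\|\dot x(t)\|\le(1-\kappa)M(x_0)e^{-(1-\kappa)t}.
\end{equation}
\end{lemma}
\begin{proof}
For almost every $t$ we have $\dot x=-Kw$ with $K\in\mathcal K(x)$. The
derivative of $\frac12\|F(x)-w\|^2$ is then the left side of \eqref{eq:Kb}.
This function vanishes at $t=0$, so it vanishes identically. It follows
that $\frac{d}{dt}F(x)=r(x)-F(x)=-p(x)$, which gives the equality in
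\eqref{eq:speed}.

The linear equation for $w$ yields
\begin{equation}\label{eq:memory}
F(x(t))=e^{-t}F(x_0)+\int_0^te^{s-t}r(x(s))\,ds.
\end{equation}
Let $\ell(t)=\int_0^t\|\dot x(s)\|\,ds$. Apply $K$ to \eqref{eq:memory} and
use \eqref{eq:Ka} with $z=a_i$ and with $z=x(s)$. We obtain
$$
\ell'(t)\le\kappa e^{-t}u(t),\qquad
u(t):=b+c\,\ell(t)+\int_0^te^s\big(\ell(t)-\ell(s)\big)ds.
$$
Now $u(0)=b$ and $u'=(c+e^t-1)\ell'\le\kappa(1+ce^{-t})u$. By Gronwall's
inequality, $u(t)\le be^{\kappa(t+c)}$, and this proves the inequality in
\eqref{eq:speed}.
\end{proof}

\begin{proposition}\label{pr:exist}
Let $C$ be a connected component of $Z$. Then $S\cap C$ is nonempty and
connected. For each $x_0\in C\setminus S$ there is $x_\infty\in S\cap C$
with $G(x_\infty)<G(x_0)$.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:traj}, the trajectories from a bounded subset of $Z$ stay
in a fixed ball of $\R^n\times W$. Multiply the right side of
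\eqref{eq:incl} by a continuous function with compact support which equals
$1$ on a larger ball. This does not change those trajectories. By
Proposition~\ref{pr:K}, Lemma~\ref{lem:incl} applies to the modified
inclusion. Therefore trajectories exist on $[0,\infty)$, and the set
$R_t(x_0)$ of their positions $x(t)$ is compact, connected and upper
semicontinuous in $x_0\in Z$.

Take $x_0\in C$. By \eqref{eq:speed}, each trajectory from $x_0$ has a
limit $x_\infty$, and
\begin{equation}\label{eq:tail}
\|x(t)-x_\infty\|\le M(x_0)e^{-(1-\kappa)t}.
\end{equation}
The trajectory lies in the closed set $C$, so $x_\infty\in C$. The equality
in \eqref{eq:speed} shows that $\|p(x(t))\|^2$ is integrable. Since $p$ is
continuous, $x_\infty\in S$, and $G(x_\infty)<G(x_0)$ unless $x_0\in S$.

Let $E(x_0)\subseteq S\cap C$ be the closure of the set of these limits. By
\eqref{eq:tail}, $R_t(x_0)\to E(x_0)$ in the Hausdorff distance, locally
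uniformly in $x_0$. Hence $E$ is upper semicontinuous, with nonempty
compact connected values. The image $E(C)$ of the connected set $C$ is
therefore connected. Finally, for $x_0\in S$ the constant path is a
trajectory, so $E(C)=S\cap C$.
\end{proof}

This proves item {\bf i} of Theorem~\ref{th:main}.

\subsection{Minimality}

\begin{lemma}\label{lem:rank}
If $F'$ has constant rank $q$ and $x_*\in S$, then near $x_*$ the set $S$
coincides with the $(n-q)$-dimensional $C^1$ manifold
$N=\{x:F(x)=F(x_*)\}$.
\end{lemma}
\begin{proof}
By the rank theorem, $N$ has tangent spaces $\Ker F'(x)$, and $F$ maps a
neighborhood of $x_*$ onto a manifold whose tangent space at $F(x)$ is
$\im F'(x)$. So $F$ and $\im F'$ are both constant on $N$ near $x_*$, and
there $N\subseteq S$.

Conversely, let $y\in S$ be close to $x_*$, and let $z$ be a point of $N$
nearest to $y$. Then $z\in S$ and $y-z\perp\Ker F'(z)$. As $y\to x_*$,
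$$
F'(z)^\dagger r(y)=F'(z)^\dagger\big(F(y)-F(z)\big)=y-z+o(\|y-z\|).
$$
Since $\kappa<1$, condition \eqref{eq:H} forces $y=z$.
\end{proof}

\begin{lemma}\label{lem:null}
If $F'$ has constant rank, or if $F$ is of class $C^{n+1}$, then $F$ is
constant on every connected subset of $S$.
\end{lemma}
\begin{proof}
It suffices to show that $F_i(S)$ is a null set for each coordinate $F_i$.
In the first case $F(S)$ is countable, by Lemma~\ref{lem:rank}.

In the second case, take $x\in S$ and put $A=F'(x)$. We have
$\frac12\nabla^2G(x)=A^*A+T$, where $T=\sum_iF_i(x)\nabla^2F_i(x)$. Write
$A_t=F'(x+th)$. Since $F(x)=r(x)$ and $A^*r(x)=0$,
$$
Th=\lim_{t\to0}\frac{A_t^*r(x)}{t}
=\lim_{t\to0}A_t^*A_t\,\frac{A_t^\dagger r(x)}{t}.
$$
By \eqref{eq:H}, the last quotient has a cluster point of norm at most
$\kappa\|h\|$. Lemma~\ref{lem:sym} then places $\frac12\nabla^2G(x)$ between
$(1-\kappa)A^*A$ and $(1+\kappa)A^*A$. Thus
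\begin{equation}\label{eq:ker}
\Ker\nabla^2G(x)=\Ker F'(x),\qquad\forall\;x\in S.
\end{equation}

Let $S_j=\{y\in S:\rank F'(y)=j\}$. Take $x\in S_j$ and let $\Pi$ be the
projection onto $(\Ker F'(x))^\perp$. By \eqref{eq:ker} and the implicit
function theorem, the equation $\Pi\nabla G(y)=0$ defines near $x$ a $C^n$
manifold $\Sigma$ of dimension $n-j$, which contains $S$ near $x$. At
$y\in S_j\cap\Sigma$, its tangent space $\Ker(\Pi\nabla^2G(y))$ contains
$\Ker F'(y)$, and the two spaces have the same dimension. So $y$ is a
critical point of each $F_i|_\Sigma$, and $F_i(S_j\cap\Sigma)$ is null by
the Morse-Sard theorem. Countably many sets $S_j\cap\Sigma$ cover $S$.
\end{proof}

Item {\bf ii} follows from Proposition~\ref{pr:exist} and
Lemma~\ref{lem:null}.

\begin{proposition}
Item {\bf iii} of Theorem~\ref{th:main} holds.
\end{proposition}
\begin{proof}
Since $F(\R^n)\subseteq W$, we have $\im F'(x)\subseteq W$, so
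$F'(x)^\dagger$ vanishes on $W^\perp$. By Proposition~\ref{pr:K},
\begin{equation}\label{eq:had}
\|F'(x)^\dagger\|\le\mu(1+\|x\|),\qquad\forall\;x\in\R^n.
\end{equation}
The singular values of $F'$ are continuous, and by \eqref{eq:had} the
nonzero ones are locally bounded away from zero. Hence the rank is
constant. As $Z=\R^n$, items {\bf i} and {\bf ii} and Lemma~\ref{lem:rank}
give all the statements except \eqref{eq:gap}.

On $S$, \eqref{eq:gap} is trivial. For $y\notin S$, let $x(t)$,
$0\le t<\tau$, be a maximal solution of $\dot x=-\nabla G(x)$ in
$\R^n\setminus S$ with $x(0)=y$. By \eqref{eq:dini}, \eqref{eq:basic} and
\eqref{eq:had},
$$
D\|p(x(t))\|\le-(1-\kappa)\frac{\|\nabla G(x(t))\|^2}{2\|p(x(t))\|}
\le-\frac{1-\kappa}{\mu}\,\frac{\|\dot x(t)\|}{1+\|x(t)\|}.
$$
So $\|\dot x\|/(1+\|x\|)$ is integrable. The curve is therefore bounded and
has finite length. Its end point lies in $S$: by maximality if
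$\tau<\infty$, and by the integrability of $\|\nabla G(x(t))\|$ if
$\tau=\infty$. Letting $t\to\tau$ in \eqref{eq:two} gives \eqref{eq:gap}
at $y$.
\end{proof}

\subsection{Convergence}

We keep the assumption $F(\R^n)\subseteq W$ and prove item {\bf iv} in two
steps. For $0<\theta\le1$ and $V=F(x+\theta d(x))-F(x)$, we have
\begin{equation}\label{eq:exp}
G(x+\theta d(x))-G(x)=2\langle r(x),V\rangle+\|p(x)+V\|^2-\|p(x)\|^2.
\end{equation}

\begin{proposition}
The sequence $\{x_k\}$ is well defined and converges R-linearly to a point
$x_*\in S$.
\end{proposition}
\begin{proof}
Let $x$ range over a bounded set. By \eqref{eq:had},
$\|d(x)\|=O(\|p(x)\|)$. The identity
$F'(z)^*r(x)=F'(z)^*F'(z)F'(z)^\dagger r(x)$ and \eqref{eq:H}, integrated
along the step, give $\langle r(x),V\rangle=O(\theta^2)\|p(x)\|^2$. By
uniform continuity of $F'$ on bounded sets,
$\|V+\theta p(x)\|=o(\theta)\|p(x)\|$. So \eqref{eq:exp} equals
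$-(2\theta+o(\theta))\|p(x)\|^2$ as $\theta\to0$, uniformly in $x$. Hence
$\theta_k$ is well defined, and it is bounded away from zero as long as
$x_k$ stays in a bounded set.

Put $g_k=G(x_k)-G_*$. From \eqref{eq:armijo} and \eqref{eq:gap},
\begin{equation}\label{eq:sqrt}
\sqrt{g_k}-\sqrt{g_{k+1}}\ge
\frac{\sigma\sqrt{1-\kappa}}{2}\,\theta_k\|p(x_k)\|,
\end{equation}
so $\sum_k\theta_k\|p(x_k)\|<\infty$. By \eqref{eq:had},
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|\le\mu(1+\|x_k\|)\,\theta_k\|p(x_k)\|.
\end{equation}
Thus $1+\|x_k\|\le(1+\|x_0\|)\exp\big(\mu\sum_j\theta_j\|p(x_j)\|\big)$,
and the sequence is bounded. Consequently $\theta_k\ge\bar\theta>0$ and
$g_{k+1}\le(1-\sigma\bar\theta(1-\kappa))g_k$. Finally, \eqref{eq:sqrt} and
\eqref{eq:step} give $\sum_{j\ge k}\|x_{j+1}-x_j\|=O(\sqrt{g_k})$.
\end{proof}

The acceptance of full steps is a second order property, while $F$ is only
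of class $C^1$. Condition \eqref{eq:H} supplies the missing derivative
after a rescaling.

\begin{proposition}
If $\sigma<1-\kappa$, then $\theta_k=1$ for all large $k$, and
$\limsup_k\|x_k-x_*\|^{1/k}\le\kappa$.
\end{proposition}
\begin{proof}
We may assume that $\delta_k:=\|d(x_k)\|>0$ for all $k$. Note that
$\delta_k\to0$. Put $A=F'(x_*)$ and, with $z=x_k+\delta_kh$,
$$
v_k(h):=\frac{F'(z)^\dagger r(x_k)}{\delta_k},\qquad
\psi_k(h):=\frac{\langle r(x_k),F(z)-F(x_k)\rangle}{\delta_k^2}.
$$
Then $v_k(0)=0$, $\psi_k(0)=0$ and $\nabla\psi_k(h)=F'(z)^*F'(z)v_k(h)$.
For $z'=x_k+\delta_kh'$,
$$
\delta_k\big(v_k(h)-v_k(h')\big)=F'(z)^\dagger r(z')
+\big(F'(z)^\dagger-F'(z')^\dagger\big)\big(r(x_k)-r(z')\big).
$$
Let $h$ and $h'$ range over a bounded set. By \eqref{eq:rr},
$r(x_k)-r(z')=O(\delta_k)$. Since $F'^\dagger$ is continuous,
$\|v_k(h)-v_k(h')\|\le\kappa\|h-h'\|+o(1)$, uniformly.

By the Arzel\`a-Ascoli argument, every subsequence has a further
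subsequence along which $v_k\to v$ and $\psi_k\to\psi$ locally uniformly,
where $v$ is $\kappa$-Lipschitz and $\nabla\psi=A^*Av$.
Lemma~\ref{lem:sym}, applied to the Hessians of the mollifications of
$\psi$, shows that $\kappa\|Ah\|^2-2\psi(h)$ is convex. This function and
its gradient vanish at $0$, so it is nonnegative. It follows that, along
the whole sequence, $2\psi_k(h)\le\kappa\|Ah\|^2+o(1)$ uniformly for
$\|h\|=1$.

Take $h=d(x_k)/\delta_k$, and use \eqref{eq:exp} with $\theta=1$. As
$p(x_k)+V=o(\delta_k)$ and $\delta_k=O(\|p(x_k)\|)$, we get
$$
G(x_k+d(x_k))-G(x_k)\le-\big(1-\kappa+o(1)\big)\|p(x_k)\|^2.
$$
So $\theta_k=1$ for all large $k$. Then $F(x_{k+1})=r(x_k)+o(\delta_k)$,
and \eqref{eq:H} gives $\delta_{k+1}\le(\kappa+o(1))\delta_k$, which
implies the stated rate.
\end{proof}

The proof of Theorem~\ref{th:main} is complete.

\section{Special cases}\label{sec:sp}

We give three applications, followed by examples which delimit
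Theorem~\ref{th:main}.

\subsection{Existence result under a majorant condition}

By Theorem~\ref{th:main}, a Kantorovich test is needed only for the
subsystem $H(x)=0$. The resulting criterion does not involve $\kappa$.

\begin{theorem}
Let $F$ be continuously differentiable and satisfy \eqref{eq:H} on $\R^n$,
and suppose that $H'(x_0)$ maps onto $W^\perp$. Let $f:[0,R)\to\R$ be
continuously differentiable, with $f(0)=0$, $f'(0)=-1$ and $f'$ convex and
strictly increasing. Assume that
$$
\|H'(x_0)^\dagger(H'(y)-H'(x))\|\le
f'(\|y-x\|+\|x-x_0\|)-f'(\|x-x_0\|)
$$
whenever $\|y-x\|+\|x-x_0\|<R$. If $\|H'(x_0)^\dagger H(x_0)\|+f(t)=0$ for
some $t\in(0,R)$, then \eqref{eq:sys} has a least squares solution.
\end{theorem}
\begin{proof}
There is a point $\bar x$ with $H'(\bar x)^\dagger H(\bar x)=0$. Indeed,
either $x_0$ is such a point, or the assumptions on $H$ are those of
\cite[Theorem 13]{GO}, which provides one. By Remark~\ref{rem:H},
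$\bar x\in Z$, and item {\bf i} of Theorem~\ref{th:main} applies.
\end{proof}

\subsection{Minimality result for coercive systems}

For smooth coercive maps, global minimality holds whatever $W$ is, even if
the rank of $F'$ varies.

\begin{theorem}\label{th:coer}
Let $F$ be of class $C^{n+1}$ and satisfy \eqref{eq:H} on $\R^n$. Suppose
that $\|F(x)\|\to\infty$ as $\|x\|\to\infty$. Then $S$ is the set of global
minimizers of $G$, it is connected, $F$ is constant on it, and
\eqref{eq:gap} holds.
\end{theorem}
\begin{proof}
Let $\varphi_t$ be the flow of $-\nabla G$. Each forward orbit is bounded,
so it has a cluster point in $S$. Hence
$\Lambda(x):=\lim_{t\to\infty}G(\varphi_t(x))$ belongs to $G(S)$, and by
\eqref{eq:two}, $\|p(\varphi_t(x))\|$ decreases to $0$. Again by
\eqref{eq:two},
$$
\Lambda=\inf_{t\ge0}\,G\circ\varphi_t
=\sup_{t\ge0}\Big(G-\frac{\|p\|^2}{1-\kappa}\Big)\circ\varphi_t.
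$$
So $\Lambda$ is both upper and lower semicontinuous. Since $G(S)$ is null
by the Morse-Sard theorem, $\Lambda$ is constant. As $\Lambda\le G$, with
equality on $S$, the set $S$ consists of the global minimizers. Letting
$t\to\infty$ in \eqref{eq:two} gives \eqref{eq:gap}.

Let $B$ be a closed ball containing $S$. By Dini's theorem,
$G\circ\varphi_t\to\min G$ uniformly on $B$. The connected sets
$\varphi_t(B)\supseteq S$ therefore converge to the compact set $S$ in the
Hausdorff distance. So $S$ is connected, and Lemma~\ref{lem:null} applies.
\end{proof}

\subsection{Existence result under a Lipschitz condition}

We return to the semi-local setting of \cite{Ha,HSL,GO}, where
\eqref{eq:H} is assumed only on a ball. The tool is again formula
\eqref{eq:memory}.

\begin{theorem}\label{th:lip}
Let $1/2<\kappa<1$, $L>0$ and $\Omega=B(x_0,1/L)$. Let $F:\Omega\to\R^m$ be
continuously differentiable and satisfy \eqref{eq:H}. Suppose that
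$F'(x_0)\ne0$ and that, for all $x\in\Omega$,
$$
\rank F'(x)\le\rank F'(x_0),\qquad
\|F'(x_0)^\dagger\|\|F'(x)-F'(x_0)\|\le L\|x-x_0\|.
$$
Put $\beta:=\|F'(x_0)^\dagger F(x_0)\|$ and
$\rho:=\kappa\beta/\big((1-\kappa)(2\kappa-1)\big)$. If
\begin{equation}\label{eq:crit}
\beta L<(1-\kappa)-\frac{(1-\kappa)^2}{\kappa},
\end{equation}
then \eqref{eq:sys} has a least squares solution in
$B[x_0,\rho]\subset\Omega$.

On the other hand, whenever $\beta L>1-\kappa$ there is a map with these
data and no least squares solution in $\Omega$. It can be chosen so that
$\|F'(x_0)^\dagger\|F'$ is $L$-Lipschitz on $\Omega$.
\end{theorem}
\begin{proof}
By the rank hypothesis and Weyl's inequality for singular values, $F'$ has
constant rank on $\Omega$ and
$\|F'(x)^\dagger\|\le\|F'(x_0)^\dagger\|/(1-L\|x-x_0\|)$. Writing
$p(x_0)=-F'(x)d(x_0)+(F'(x)-F'(x_0))d(x_0)$, we deduce that
\begin{equation}\label{eq:p0}
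\|F'(x)^\dagger p(x_0)\|\le\frac{\beta}{1-L\|x-x_0\|}.
\end{equation}
The field $d$ is continuous. Let $x(t)$ be a maximal solution of
$\dot x=d(x)$ with $x(0)=x_0$, and let $\ell(t)$ be its length up to time
$t$. Since $\frac{d}{dt}F(x)=r(x)-F(x)$, formula \eqref{eq:memory} holds.

Condition \eqref{eq:crit} says that $L\rho<1$. Let $[0,\tau)$ be the
largest interval on which the solution exists and
$L\ell(t)\le1-e^{-(1-\kappa)t}$. We have $\tau>0$, because
$L\ell'(0)=\beta L<1-\kappa$. Put
$$
u(t):=\ell(t)+\int_0^te^s\big(\ell(t)-\ell(s)\big)ds,
\qquad\text{so that}\quad u'=e^t\ell'.
$$
Apply $F'(x(t))^\dagger$ to \eqref{eq:memory}, with
$F(x_0)=p(x_0)+r(x_0)$. By \eqref{eq:p0} and \eqref{eq:H},
$u'\le\beta e^{(1-\kappa)t}+\kappa u$ on $[0,\tau)$. Hence
$$
u(t)\le\beta\,\frac{e^{\kappa t}-e^{(1-\kappa)t}}{2\kappa-1},\qquad
\ell'(t)\le\frac{\kappa\beta}{2\kappa-1}\,e^{-(1-\kappa)t},
$$
and $\ell(t)\le\rho(1-e^{-(1-\kappa)t})$. As $L\rho<1$, this forces
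$\tau=\infty$. So $x(t)$ converges to a point of $B[x_0,\rho]$, and $d$
vanishes there.

Now let $\beta L>1-\kappa$, and choose $0<\nu<\kappa$ with
$\beta L>1-\nu$. Take $n=1$, $x_0=0$ and
$F(x)=\big(x-\beta,\;N-\nu x^2/(2N)\big)$. Then $\|F'(0)^\dagger\|=1$,
$d(0)=\beta$, and $F'$ is $(\nu/N)$-Lipschitz. The residual is
$r(x)=\lambda(x)(\nu x,N)$, where $\lambda\to1$ uniformly on $\Omega$ as
$N\to\infty$. Moreover,
$$
F'(y)^\dagger r(x)=\frac{\lambda(x)\,\nu\,(x-y)}{1+\nu^2y^2/N^2},\qquad
\tfrac12G'(x)=(1-\nu)x-\beta+\frac{\nu^2x^3}{2N^2}.
$$
For large $N$, all the hypotheses hold and $G'<0$ on $\Omega$.
\end{proof}

\begin{remark}
The criterion of \cite[Theorem 14]{GO} is
$$
\beta L\le\frac{(1-\kappa)^2}
{\kappa^2-\kappa+1+\sqrt{2\kappa^2-2\kappa+1}}.
$$
For $\kappa=0.9$ this bound is about $0.0055$, while \eqref{eq:crit} allows
about $0.089$ and no criterion can allow more than $0.1$. Note that
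Theorem~\ref{th:lip} concerns existence. It does not assert that the
iteration with full steps converges.

The usual estimate on consecutive iterates cannot reach \eqref{eq:crit}
when $\kappa>3/4$. With $L=1$, that estimate is the recursion $s_0=\beta$,
$b_0=1$, $b_{k+1}=b_k-s_k$, $s_{k+1}=\kappa s_k+s_k^2/(2b_{k+1})$. If all
$b_k$ are positive, then
$s_{k+1}\sqrt{b_{k+1}}\ge s_k\sqrt{b_k}-(1-\kappa)s_k\sqrt{b_{k+1}}$.
Summing over $k$ gives
$\beta\le(1-\kappa)\int_0^1\sqrt t\,dt=\frac23(1-\kappa)$.
\end{remark}

\subsection{Examples}

\begin{example}
There are many maps to which items {\bf iii} and {\bf iv} apply, and they
can be far from affine. Let $U$ be a $C^2$ diffeomorphism of $\R^n$ with
$\sup\|U'(x)^{-1}\|<\infty$. Let $\phi\ne0$ be a $C^2$ function with
compact support, and put $F(x)=\big(U(x),\,1+\delta\phi(U(x))\big)$. With
$u=U(x)$,
$$
r(x)=\frac{1+\delta\phi(u)-\delta\langle\nabla\phi(u),u\rangle}
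{1+\delta^2\|\nabla\phi(u)\|^2}\,\big(-\delta\nabla\phi(u),\,1\big).
$$
This map equals $(0,1)$ outside a compact set and has Lipschitz constant
$O(\delta)$. Since $F'(y)^\dagger r(x)=F'(y)^\dagger(r(x)-r(y))$ and
$\|F'(y)^\dagger\|\le\|U'(y)^{-1}\|$, condition \eqref{eq:H} holds for
small $\delta>0$. The gradients of $\phi$ span $\R^n$, so $W=\R^{n+1}$.

Backtracking cannot be omitted in item {\bf iv}. Take $n=1$, $U$ odd with
$U(1)=2U'(1)$, and $\phi$ vanishing near $\pm U(1)$. Then full steps cycle
between $1$ and $-1$.
\end{example}

\begin{example}
Without the inclusion $F(\R^n)\subseteq W$ or coercivity, a least squares
solution need not be a global minimizer. This happens for every $\kappa>0$,
even when $F$ is smooth and $F'$ is Lipschitz and of constant rank.

Identify $\R^2$ with $\mathbb C$ in the target. Let
$\vartheta:\R\to[0,\pi]$ be smooth, nonzero and supported in $(1/2,1)$, and
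put
$$
\gamma(s):=\delta\exp\int_0^s\frac{1-e^{i\vartheta(t)}}{2t}\,dt,\qquad
\eta(s):=\gamma(s)-s\gamma'(s)=\frac{1+e^{i\vartheta(s)}}{2}\,\gamma(s).
$$
Then $\eta(s)\perp\gamma'(s)$ and $|\gamma(1)|>|\gamma(0)|$. Let $\chi$ be
smooth, zero on $(-\infty,1]$, positive on $(1,\infty)$ and equal to $2$ on
$[2,\infty)$. Define $F:\R^2\to\R\times\mathbb C$ by
$$
F(s,t)=\big(s+\chi(s)\arctan t,\;\gamma(s)\big).
$$
The second derivatives of $F$ are bounded. The image of $F'(s,t)$ is the
line spanned by $(1,\gamma'(s))$, so $r(s,t)=(0,\eta(s))$. Considering
separately $s'\le1$ and $s'>1$, we find
$$
\|F'(s',t')^\dagger r(s,t)\|
\le|\langle\gamma'(s'),\eta(s)-\eta(s')\rangle|
\le\sup|\gamma'|\,\sup|\eta'|\,|s-s'|.
$$
So \eqref{eq:H} holds with $\kappa=O(\delta^2)$. The points $(0,0)$ and
$(2,-\tan1)$ are local minimizers of $G$, with the different values
$|\gamma(0)|^2$ and $|\gamma(1)|^2$.
\end{example}

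\begin{example}
The map $F(x)=(e^x,1)$ has $\kappa=0$ and $Z=S=\emptyset$. The map
$F(x)=(\cos x,\sin x)$ satisfies the inequality in \eqref{eq:H} with
$\kappa=1$ and has $W=\R^2$, but it is not constant on $S=\R$. So the
restriction $\kappa<1$ is needed in items {\bf ii} and {\bf iii}.
\end{example}

\section{Final remarks}

Under H\"aussler's condition on $\R^n$, the existence of least squares
solutions and the number of their components are decided by the subsystem
$H(x)=0$, for which $\kappa=0$. Two points are not settled here. The first
is the least smoothness needed in item {\bf ii} of Theorem~\ref{th:main}
and in Theorem~\ref{th:coer} when the rank varies. The second is the exact
existence threshold in Theorem~\ref{th:lip} for fixed $\kappa$, which we
have located only up to $(1-\kappa)^2/\kappa$.

\end{document}
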